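# On the global convergence of the modified superquadratic method for scalar cubic inclusions in complex Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cauchy's method, Cubic polynomials, Generalized equations, Global convergence, Superquadratic method.

**2020 AMS:** 47H04, 49J53, 65H04, 65J15

## Abstract

Let $X$ be a complex Hilbert space, $f:X\to\mathbb C$ a continuous polynomial of degree at most three, and $K\subseteq\mathbb C$ a nonempty closed set. The modified superquadratic method (MSQM) for $0\in f(x)+K$ replaces $f$ by its second-order Taylor polynomial and solves the resulting inclusion by a step that is shortest up to a factor $\eta$. We prove that there is an absolute constant $\eta_0>1$ with the following property. For $1<\eta\le\eta_0$, and also for $\eta=1$ if $\dim X<\infty$, the method converges to a solution from every point at which its first step exists. The error after $k$ steps is at most $72\,(0.98)^k$ times the length of the first step, independently of $X$, $f$ and $K$. No Lipschitz-like assumption and no damping are needed. In particular, Cauchy's method finds a root of every complex cubic from all starting points, with at most one exception. Examples show that the theorem fails in $\ell^1$, for quartics, for two equations of degree at most three, and for $\eta\ge 3/2$.

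## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $f:X\to Y$ have Fréchet derivatives $\nabla f$ and $\nabla^2f$, and let $\mathcal F:X\rightrightarrows Y$ have closed graph. We are concerned with the generalized equation

$$0\in f(x)+\mathcal F(x). \tag{1.1}$$

This model, due to Robinson [13], covers equations, systems of inequalities and variational inequalities.

Dontchev [1] proved local quadratic convergence of Newton's method for (1.1) under a pseudo-Lipschitz assumption. Geoffroy, Hilout and Piétrus [2] and Geoffroy and Piétrus [3] obtained a higher order by taking the step from the set

$$\mathcal D(x):=\Big\{d\in X:\ 0\in f(x)+\nabla f(x)d+\tfrac12\nabla^2f(x)d^2+\mathcal F(x+d)\Big\}.$$

Rashid and Ali [10] combined this scheme with the selection rule used in [11], which gives the following method.

**Algorithm 1** (MSQM)

- Step 0. The data are $\eta\ge1$ and $x_0\in X$. Let $k=0$.
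- Step 1. Terminate if $0\in\mathcal D(x_k)$.
- Step 2. Select any $d_k\in\mathcal D(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D(x_k))$.
- Step 3. Let $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1.

Their results, stated for real or complex spaces, are semilocal and local. They assume that $\nabla^2f$ is Hölder continuous on a ball, that the quadratic model at a reference point has a Lipschitz-like inverse, and that $x_0$ is near that point. The recent convergence theorem of order $2+p$ for the Josephy–Halley method [14] likewise assumes metric regularity and a good starting point.

We ask what happens when the Hölder condition holds on the whole space and the other two assumptions are dropped. *Does the selection rule alone force convergence from an arbitrary starting point?* Over the complex field, a global Hölder condition on $\nabla^2f$ forces $f$ to be a polynomial of degree at most three (Lemma 2.1). The question is therefore one about cubics.

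Cubics in one variable already defeat the usual undamped methods. Newton's method for $z^3-2z+2$ has the attracting cycle $\{0,1\}$, and the Weierstrass method also has attracting cycles for some cubics [12]. For $X=Y=\mathbb C$, $\mathcal F\equiv\{0\}$ and $\eta=1$, Algorithm 1 is Cauchy's classical method. Kneisl [6] compared its dynamics with those of the Halley and super-Newton methods, and found cubics for which the latter two have extraneous attracting cycles.

On the positive side, McMullen [7] constructed a rational iteration for cubics that converges on an open dense set; see also [4, 8]. A rational map of degree at least two has infinitely many periodic points, so it cannot converge from every point. For higher degrees there are specially designed methods using complex conjugation or step-size control [5, 16]. Global convergence is also known for some other iterations that choose between the two roots of a quadratic. Examples are Laguerre's method on the real line for polynomials with real zeros [9] and the QR algorithm with Wilkinson's shift for symmetric tridiagonal matrices [18]. We know of no earlier proof of global convergence of Cauchy's method for all complex cubics, nor of such a result in several variables.

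The purpose of this paper is to answer the question for

$$0\in f(x)+K, \tag{1.2}$$

where $X$ is a complex Hilbert space, $f:X\to\mathbb C$ is a continuous polynomial of degree at most three, and $K\subseteq\mathbb C$ is nonempty and closed. This includes the equation $f(x)=0$ and inequalities such as $\operatorname{Re}f(x)\le0$ or $|f(x)|\ge1$. Theorem 3.4 shows that, for $\eta$ below an absolute constant $\eta_0>1$, every sequence generated by Algorithm 1 converges to a solution at a universal geometric rate. Neither the residuals nor the step lengths need decrease. The proof uses a merit function that combines the length of the superquadratic step with that of the Newton step.

Section 2 collects elementary facts. Section 3 contains the convergence analysis and the examples that limit its scope. Section 4 summarizes the results.

## 2. Preliminary results

Unless stated otherwise, $X$ is a complex Hilbert space and derivatives are taken in the complex sense. For $p\in(0,1]$, the derivative $\nabla^2f$ is *$(L,p)$-Hölder continuous on $X$* if $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^p$ for all $x,x'\in X$. The first lemma is a form of Liouville's theorem.

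**Lemma 2.1.** *If $f:X\to\mathbb C$ is Fréchet differentiable and $\nabla^2f$ is $(L,p)$-Hölder continuous on $X$, then $f$ is a continuous polynomial of degree at most three. Conversely, every such polynomial satisfies this condition with $p=1$.*

*Proof.* For $h\in X$, the second derivative of the entire function $t\mapsto f(th)$ grows at most linearly, so it is affine. Hence all Taylor terms of $f$ of order at least four vanish. The converse holds because $\nabla^2f$ is then continuous and affine. □

By a *quadratic* we mean a function $q(h)=Bh+A(h,h)$, where $B$ is a bounded linear functional and $A$ is a bounded symmetric complex-bilinear form.

**Definition 2.2.** A quadratic $q$ is *admissible* if $1+q(h)\ne0$ whenever $\|h\|<1$.

**Lemma 2.3.** *If $q$ is admissible, then $\|B\|\le2$ and $|A(u,v)|\le1$ for all unit vectors $u,v$.*

*Proof.* For a unit vector $u$, we have $1+q(tu)=(1-at)(1-bt)$ with $|a|,|b|\le1$. Thus $|Bu|\le2$ and $|A(u,u)|\le1$. By polarization and the parallelogram law,

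$$4|A(u,v)|\le\|u+v\|^2+\|u-v\|^2=4. \qquad\square$$

From now on, $f$ and $K$ are as in (1.2). Put

$$q_x(d):=\nabla f(x)d+\tfrac12\nabla^2f(x)d^2,\qquad \mu(x):=\operatorname{dist}(0,f(x)+K),\qquad \delta(x):=\operatorname{dist}(0,\mathcal D(x)),$$

and

$$U:=\{x\in X:\ \mu(x)>0,\ q_x\not\equiv0\}.$$

The function $\mu$ is continuous, and the distance defining it is attained. A point $x$ solves (1.2) exactly when $\mu(x)=0$, or equivalently $0\in\mathcal D(x)$.

**Lemma 2.4.** *The set $\mathcal D(x)$ is nonempty if and only if $x$ solves (1.2) or $x\in U$. For $x\in U$ the following hold.*

*(a) $0<\delta(x)<\infty$. Step 2 can be carried out at $x$ if $\eta>1$ or $\dim X<\infty$.*

*(b) For every $y\in K$, the quadratic $h\mapsto q_x(\delta(x)h)/(f(x)+y)$ is admissible.*

*(c) We have*

$$\|\nabla f(x)\|\,\delta(x)\le2\mu(x),\qquad \tfrac12\|\nabla^2f(x)\|\,\delta(x)^2\le\mu(x). \tag{2.1}$$

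*Proof.* A nonconstant complex polynomial takes every value, which gives the first assertion. For $x\in U$, the set $\mathcal D(x)$ is closed and nonempty and does not contain $0$. This proves (a). Part (b) follows from the definition of $\delta(x)$. For (c), choose $y\in K$ with $|f(x)+y|=\mu(x)$ and apply Lemma 2.3. □

Thus $\mathcal D(x)$ is empty only if $x$ is not a solution and both $\nabla f(x)$ and $\nabla^2f(x)$ vanish.

## 3. Convergence analysis of MSQM

For $\sigma\in[0,2]$, let $Z(\sigma)$ be the positive solution of

$$Z-\frac1Z=\frac{\sigma^2}{\sqrt8}. \tag{3.1}$$

The function $Z$ is continuous, and $1\le Z(\sigma)<2$. For $x\in U$, define

$$\sigma(x):=\frac{\|\nabla f(x)\|\,\delta(x)}{\mu(x)},\qquad V(x):=\frac{\delta(x)}{\sqrt{Z(\sigma(x))}}.$$

By (2.1), $\sigma(x)\in[0,2]$, so $V$ is well defined. It satisfies

$$V(x)\le\delta(x)\le\sqrt2\,V(x) \tag{3.2}$$

and, by (3.1),

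$$\left(\frac{V(x)}{\delta(x)}\right)^4+\frac1{\sqrt8}\left(\frac{V(x)\|\nabla f(x)\|}{\mu(x)}\right)^2=1. \tag{3.3}$$

When $\nabla f(x)\neq0$, the number $\mu(x)/\|\nabla f(x)\|$ is the length of the shortest Newton step. We shall prove that $V$ decreases by a fixed factor at each iteration.

The first lemma is where the Hilbert structure is essential. It concerns a quadratic that omits two values on the unit ball, because the point of $K$ used by the step need not be the one that realizes $\mu(x)$. The substitution in its proof is the standard Cayley transform of the ball, up to normalization [15, Section 2.3].

**Lemma 3.1.** *Let $q(h)=Bh+A(h,h)$ be a quadratic on the Euclidean space $\mathbb C^2$, and let $g\in\mathbb C$. Suppose that $q$ and $gq$ are admissible, and that $q(e)=-1$ for a unit vector $e$. Put $\lambda:=A(e,e)$ and $\sigma:=|g|\,\|B\|$. Then*

$$|1-\lambda|^2+\frac{1+|\lambda|^2}{2}\,\sigma^2\le4. \tag{3.4}$$

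*Proof.* By Lemma 2.3, $|\lambda|\le1$ and $\sigma\le2$. Choose a unit vector $w\perp e$, and put $\beta:=Bw$ and $\gamma:=A(w,w)$. Since $Be=-(1+\lambda)$,

$$P(t,z):=1+q(te+zw)=(1-t)(1-\lambda t)+\big(\beta+2A(e,w)t\big)z+\gamma z^2.$$

This polynomial has no zero with $|t|^2+|z|^2<1$. In particular, it has no curve of zeros $(t,z(t))$ with real $t\uparrow1$ and $z(t)=O(1-t)$. Since $P(1,0)=0$, the implicit function theorem forces $\partial_zP(1,0)=0$. Hence

$$A(e,w)=-\frac\beta2,\qquad P(t,z)=(1-t)(1-\lambda t)+\beta(1-t)z+\gamma z^2. \tag{3.5}$$

We claim that

$$|\beta|^2\le2(1-|\lambda|^2). \tag{3.6}$$

Suppose first that $\lambda=1$. If $\beta\ne0$, then $1+\beta\zeta+\gamma\zeta^2$ has a root $\zeta$, and $z(t)=\zeta(1-t)$ is a forbidden curve of zeros. So $\beta=0$, and (3.6) holds.

Now let $\lambda\ne1$. For $\zeta\in\mathbb C$, put

$$\omega:=-\frac{\lambda+\beta\zeta+\gamma\zeta^2}{1-\lambda}.$$

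If $2\operatorname{Re}\omega>1+|\zeta|^2$, then $\omega\neq0$, and the point $t=1-1/\omega$, $z=\zeta/\omega$ satisfies

$$\omega^2P(t,z)=(1-\lambda)\omega+\lambda+\beta\zeta+\gamma\zeta^2=0,\qquad |t|^2+|z|^2=\frac{|\omega-1|^2+|\zeta|^2}{|\omega|^2}<1.$$

This is impossible. Therefore $1+|\zeta|^2-2\operatorname{Re}\omega\ge0$, that is,

$$\frac{1-|\lambda|^2}{|1-\lambda|^2}+2\operatorname{Re}\frac{\beta\zeta}{1-\lambda}+|\zeta|^2+2\operatorname{Re}\frac{\gamma\zeta^2}{1-\lambda}\ge0\qquad\text{for all }\zeta\in\mathbb C.$$

Letting $\zeta\to\infty$ along rays gives $2|\gamma|\le|1-\lambda|$. The last two terms therefore sum to at most $2|\zeta|^2$. Taking $\zeta=-\frac12\overline{\beta/(1-\lambda)}$ now yields (3.6).

Next, Lemma 2.3 applied to $gq$ shows that the functional $gA(e,\cdot)$ has norm at most one. By (3.5), this says that $|g|^2(|\lambda|^2+|\beta|^2/4)\le1$. Multiplying by $\|B\|^2=|1+\lambda|^2+|\beta|^2$, we get

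$$\sigma^2\Big(|\lambda|^2+\frac{|\beta|^2}4\Big)\le|1+\lambda|^2+|\beta|^2=2+2|\lambda|^2-|1-\lambda|^2+|\beta|^2.$$

Using $\sigma\le2$ and (3.6), we conclude that

$$|1-\lambda|^2+\sigma^2|\lambda|^2\le2+2|\lambda|^2+\Big(1-\frac{\sigma^2}4\Big)\,2(1-|\lambda|^2)=4-\frac{\sigma^2}2(1-|\lambda|^2).$$

This is (3.4). □

Put

$$E(\lambda,\sigma):=|1-\lambda|^2Z(\sigma)^2+\sqrt8\,|\lambda|^2Z(\sigma).$$

For $\eta\ge1$, let $\Theta(\eta)$ be the supremum of $E\big(A(e,e),|g|\,\|B\|\big)$ over all complex Hilbert spaces and all triples $(q,g,e)$ such that

$$q\text{ and }gq\text{ are admissible},\qquad q(e)=-1,\qquad \|e\|\le\eta. \tag{3.7}$$

**Lemma 3.2.** *We have $\Theta(1)\le8$ and $\limsup_{\eta\downarrow1}\Theta(\eta)\le8$.*

*Proof.* Restricting $q$ to the span of $e$ and the Riesz representative of $B$ preserves (3.7), $A(e,e)$ and $\|B\|$. If this span is a line, add an orthogonal variable on which $q$ does not depend. It therefore suffices to consider $\mathbb C^2$.

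Let $\eta=1$. Admissibility forces $\|e\|=1$, so Lemma 3.1 applies. Write $l=|\lambda|^2\in[0,1]$ and $Z(\sigma)=\sqrt2\,W$. Then $0<W<\sqrt2$ and $\sigma^2=4W-2/W$. By (3.4),

$$E(\lambda,\sigma)\le8W^2-(1+l)(4W^3-2W)+4lW.$$

The right-hand side is affine in $l$. At $l=1$ it equals

$$8-8(W-1)^2(W+1)\le8.$$

At $l=0$ it equals

$$4W^2(2-W)+2W\le\frac{128}{27}+2\sqrt2<8.$$

Hence $\Theta(1)\le8$.

Suppose that the second assertion fails. Then there are $\varepsilon>0$ and triples $(q_n,g_n,e_n)$ on $\mathbb C^2$ that satisfy (3.7) with $\eta_n\downarrow1$ and give $E\ge8+\varepsilon$. By Lemma 2.3, the coefficients of $q_n$ are bounded, and

$$|g_n|=|g_nq_n(e_n)|\le2\eta_n+\eta_n^2.$$

A subsequence therefore converges to a triple $(q,g,e)$ with $q(e)=-1$ and $\|e\|\le1$. Hurwitz's theorem, applied on each complex line through $0$, shows that $q$ and $gq$ are admissible. By continuity this triple gives $E\ge8+\varepsilon$, contradicting $\Theta(1)\le8$. □

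The next lemma is where the degree of $f$ enters.

**Lemma 3.3.** *Let $\eta\ge1$ and $\theta\in(0,1)$ satisfy*

$$\eta^4\,\Theta(\eta)\le9\,\theta^4. \tag{3.8}$$

*Let $x\in U$, let $d\in\mathcal D(x)$ satisfy $\|d\|\le\eta\,\delta(x)$, and put $x^+:=x+d$. Then*

$$\mu(x^+)\le\tfrac16\|\nabla^3f\|\,\|d\|^3. \tag{3.9}$$

*Moreover, either $x^+$ solves (1.2), or $x^+\in U$ and $V(x^+)\le\theta V(x)$.*

*Proof.* Choose $y\in K$ with $f(x)+q_x(d)+y=0$, and put

$$F:=f(x)+y\ne0,\qquad G:=f(x^+)+y,\qquad \lambda:=\frac{\nabla^2f(x)d^2}{2F}.$$

Since $f$ has degree at most three, $G=\frac16\nabla^3f\,d^3$. As $\mu(x^+)\le|G|$, this proves (3.9). Furthermore,

$$f(x+td)+y=F(1-t)(1-\lambda t)+Gt^3\qquad(t\in\mathbb C).$$

Differentiating at $t=1$ gives

$$\nabla f(x^+)d=3G-(1-\lambda)F,\qquad \tfrac12\nabla^2f(x^+)d^2=3G+\lambda F. \tag{3.10}$$

Eliminating $F$, we obtain

$$(1-\lambda)\,\tfrac12\nabla^2f(x^+)d^2+\lambda\,\nabla f(x^+)d=3G. \tag{3.11}$$

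Assume that $x^+$ is not a solution. Then $|G|\ge\mu(x^+)>0$, so (3.11) shows that $q_{x^+}\not\equiv0$. Thus $x^+\in U$. Divide (3.11) by $\mu(x^+)$ and use the second inequality of (2.1) at $x^+$ to get

$$3\le|1-\lambda|\,\frac{\|d\|^2}{\delta(x^+)^2}+|\lambda|\,\frac{\|d\|\,\|\nabla f(x^+)\|}{\mu(x^+)}.$$

Put $s:=\|d\|/V(x^+)$. The Cauchy–Schwarz inequality and (3.3) at $x^+$ give

$$9\le|1-\lambda|^2s^4+\sqrt8\,|\lambda|^2s^2.$$

With $\tau:=V(x)/V(x^+)$, we have $s\le\eta\tau\sqrt{Z(\sigma(x))}$. Consequently,

$$9\le\eta^4E(\lambda,\sigma(x))\max\{\tau^2,\tau^4\}. \tag{3.12}$$

Now choose $y'\in K$ with $|f(x)+y'|=\mu(x)$, and put

$$q(h):=\frac{q_x(\delta(x)h)}F,\qquad g:=\frac F{f(x)+y'},\qquad e:=\frac d{\delta(x)}.$$

By Lemma 2.4(b), this triple satisfies (3.7). It has $A(e,e)=\lambda$ and $|g|\,\|B\|=\sigma(x)$, so $E(\lambda,\sigma(x))\le\Theta(\eta)$. From (3.8) and (3.12) we get $\max\{\tau^2,\tau^4\}\ge\theta^{-4}>1$. Hence $\tau\ge1/\theta$. □

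### 3.1. Global convergence

We can now prove the main theorem. If Algorithm 1 terminates at $x_N$, we put $x_k:=x_N$ for $k>N$.

**Theorem 3.4.** *There is an absolute constant $\eta_0>1$ with the following property. Let $X$ be a complex Hilbert space, $f:X\to\mathbb C$ a continuous polynomial of degree at most three, and $K\subseteq\mathbb C$ a nonempty closed set. Suppose that*

*(a) $1\le\eta\le\eta_0$, and $\eta>1$ if $X$ is infinite-dimensional;*

*(b) $\mathcal D(x_0)\ne\emptyset$.*

*Then Step 2 of Algorithm 1 can be carried out whenever it is reached. Every generated sequence $\{x_k\}$ converges to a solution $x^*$ of (1.2), and*

$$\|x_k-x^*\|\le72\,(0.98)^k\operatorname{dist}(0,\mathcal D(x_0))\qquad(k\ge0). \tag{3.13}$$

*If $\eta=1$, the factor $72\,(0.98)^k$ can be replaced by $49\,(8/9)^{k/4}$.*

*Proof.* Since $9\,(0.98)^4>8.3$, Lemma 3.2 provides $\eta_0\in(1,1.01]$ such that (3.8) holds with $\theta=0.98$ for all $\eta\in[1,\eta_0]$. For $\eta=1$, it also holds with $\theta=(8/9)^{1/4}$.

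There is nothing to prove if $x_0$ is a solution. Otherwise $x_0\in U$ by (b). By Lemma 2.4(a), Lemma 3.3 and induction, every iterate $x_k$ that is not a solution lies in $U$, admits a step, and satisfies $V(x_k)\le\theta^kV(x_0)$. By (3.2),

$$\|d_k\|\le\eta\,\delta(x_k)\le\sqrt2\,\eta\,\theta^k\,\delta(x_0).$$

Thus $\{x_k\}$ converges to some $x^*$, and

$$\|x_k-x^*\|\le\frac{\sqrt2\,\eta}{1-\theta}\,\theta^k\,\delta(x_0).$$

The two choices of $\theta$ give the stated constants. If the algorithm terminates, then $x^*$ is a solution by Step 1. Otherwise (3.9) gives $\mu(x_k)\to0$, so $\mu(x^*)=0$. □

The superquadratic order is recovered at nonsingular limits. In one variable the local orders below are classical; see [17].

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, put $\nu=3$ if $\nabla f(x^*)\ne0$, and $\nu=3/2$ if $\nabla f(x^*)=0$ but $\nabla^2f(x^*)\ne0$. In either case there is a constant $C$ such that*

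$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\nu\qquad\text{for all large }k.$$

*Proof.* We may assume that the algorithm does not terminate. By (2.1) at $x_{k+1}$ and (3.9), we have $\delta(x_{k+1})=O(\|d_k\|^\nu)$. Applying (3.13) with initial point $x_{k+1}$ gives

$$\|x_{k+1}-x^*\|\le72\,\delta(x_{k+1})=O(\|d_k\|^\nu).$$

For large $k$, the left-hand side is therefore at most $\|d_k\|/2$. Hence $\|d_k\|\le2\|x_k-x^*\|$, and the estimate follows. □

**Corollary 3.6.** *Let $f$ be a complex polynomial of degree three in one variable. Cauchy's method, with ties broken arbitrarily, converges to a root of $f$ from every starting point. The only exception is the point $c$ when $f(z)=a(z-c)^3+b$ with $b\ne0$, where the method is undefined.*

*Proof.* Apply Theorem 3.4 with $X=\mathbb C$, $K=\{0\}$ and $\eta=1$. By Lemma 2.4, condition (b) fails only if $f'(x_0)=f''(x_0)=0\ne f(x_0)$. □

The constant $\eta_0$ was obtained by compactness. For equations in one variable, a direct argument gives an explicit range.

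**Proposition 3.7.** *Let $X=\mathbb C$, $K=\{0\}$, $\deg f=3$, $1\le\eta\le6/5$ and $\mathcal D(x_0)\neq\emptyset$. Then Step 2 can always be carried out, and every sequence generated by Algorithm 1 converges to a root of $f$.*

*Proof.* The identities (3.10) and (3.11) do not depend on (3.8). In particular, every iterate is a root or lies in $U$, so the steps exist. We may assume that $f$ is monic and that the algorithm does not terminate. Then $f(x_{k+1})=d_k^3$.

Let $\lambda_k$ be the number $\lambda$ associated with the step $d_k$ in the proof of Lemma 3.3. If $\lambda_k\ne0$, then $d_k/\lambda_k\in\mathcal D(x_k)$, so $|\lambda_k|\le6/5$. For $k\ge1$, put $u_k:=d_{k-1}/d_k$ and $s_k:=|u_k|$. We have

$$f(x_{k+1})+q_{x_{k+1}}(td_k)=d_k^3\,(1-u_{k+1}t)(1-\lambda_{k+1}u_{k+1}t).$$

Comparing coefficients with (3.10) gives, for $k\ge1$,

$$\lambda_{k+1}u_{k+1}^2=3+\lambda_ku_k^3,\qquad u_k^3=(1+\lambda_{k+1})u_{k+1}+\lambda_{k+1}u_{k+1}^2.$$

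Hence

$$s_{k+1}^2+s_k^3\ge\tfrac52,\qquad s_k^3\le\tfrac{11}5s_{k+1}+\tfrac65s_{k+1}^2.$$

Together these give $s_{k+1}^2+s_{k+1}\ge25/22$, so $s_k>0.677$ for $k\ge2$.

The function $s^2(\frac52-s^3)$ increases on $[0,1]$ and decreases afterwards. Checking the endpoints shows that it exceeds $1.003$ on $[0.677,\,1.001]$. So for each $k\ge2$, either $s_k\ge1.001$ or $s_ks_{k+1}\ge1.001$. The indices $k\ge2$ thus split into consecutive blocks of length one or two, each with product at least $1.001$. It follows that $|d_k|$ decays geometrically. The sequence converges, and its limit is a root because $f(x_{k+1})=d_k^3$. □

### 3.2. Necessity of the assumptions

The local theory in [10] is formulated in Banach spaces. The global theorem does not extend to that setting, even when every step is exactly shortest.

**Theorem 3.8.** *There is a continuous cubic polynomial $f$ on the complex space $\ell^1$ such that, for $K=\{0\}$ and every $\eta\ge1$, Algorithm 1 can generate an unbounded sequence from $x_0=0$.*

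*Proof.* Write $x=(x(j))_{j\ge0}$ and $\tau_j=1-x(j)$, and define

$$f(x):=\sum_{j\ge0}2^{-j-1}\Big(-\tau_j^3+\sum_{0\le i<j}\tau_i\tau_j(\tau_i+\tau_j)\Big).$$

The coefficients are absolutely summable, so $f$ is a continuous cubic polynomial. Let $e_j$ be the unit vectors, and put $x_k:=e_0+\dots+e_{k-1}$. Since $\|x_k\|=k$, it suffices to show that $e_k$ is a shortest element of $\mathcal D(x_k)$.

Fix $k$. For $d\in\ell^1$, put $h_m:=-d(k+m)$ for $m\ge-k$, and $S:=\sum_{i<0}h_i$. At $x_k+d$, the terms of $f$ with $j<k$ are homogeneous of degree three in $h$. Up to second order, the bracket with $j=k+m$, $m\ge0$, equals

$$-1-3h_m-3h_m^2+\sum_{i<0}(h_i+h_i^2+2h_ih_m)+\sum_{0\le i<m}(2+3h_i+3h_m+h_i^2+h_m^2+4h_ih_m).$$

Summing with weights $2^{-m-1}$ gives

$$P(h):=2^k\big(f(x_k)+q_{x_k}(d)\big)=1+\sum_{i<0}(h_i+h_i^2)+R,$$

where

$$R=\sum_{m\ge0}(b_m+2^{-m}S)h_m+\sum_{m\ge0}a_mh_m^2+\sum_{0\le i<m}2^{1-m}h_ih_m,\qquad b_m=\frac{3m}{2^{m+1}},\quad a_m=\frac{m-2}{2^{m+1}}.$$

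For $d=e_k$ we get $P=1-b_0+a_0=0$, so $e_k\in\mathcal D(x_k)$. It remains to prove that $P(h)\ne0$ when $\|h\|_1<1$.

Write $h_i=r_i\omega_i$ with $r_i\ge0$ and $|\omega_i|=1$. Put $\rho_-:=\sum_{i<0}r_i$ and $\rho_+:=\sum_{m\ge0}r_m$, so that $\rho_-+\rho_+<1$. The coefficients satisfy

$$b_m+|a_m|\le1,\qquad b_i+b_m+2^{1-m}\le2\quad(0\le i<m).$$

Writing $1-\rho_-=(1-\rho_--\rho_+)+\rho_+$, we deduce that

$$(1-\rho_-)\sum_{m\ge0}b_mr_m+\sum_{m\ge0}|a_m|r_m^2+\sum_{0\le i<m}2^{1-m}r_ir_m\le(1-\rho_-)\rho_+. \tag{3.14}$$

For $i<0$, let $\varepsilon_i=\frac14$ if $\operatorname{Re}\omega_i>\frac14$, and $\varepsilon_i=0$ otherwise. Then

$$|b_m+2^{-m}\omega_i|\le1+\varepsilon_i.$$

Indeed, $b_m+2^{-m}\le1$ for $m\ne1$, while for $m=1$ the squared modulus is $\frac{13}{16}+\frac34\operatorname{Re}\omega_i$. Since

$$b_m+2^{-m}S=(1-\rho_-)b_m+\sum_{i<0}r_i(b_m+2^{-m}\omega_i),$$

inequality (3.14) gives

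$$|R|\le\rho_+\Big(1+\sum_{i<0}\varepsilon_ir_i\Big). \tag{3.15}$$

*Case 1: $r_i\le\frac34$ for all $i<0$.* With $c=\operatorname{Re}\omega_i$,

$$\operatorname{Re}(h_i+h_i^2)=r_i\big(c+r_i(2c^2-1)\big).$$

The second factor is affine in $r_i$. It is at least $-1$ at $r_i=0$ and at least $-\frac{11}{12}$ at $r_i=\frac34$. When $c>\frac14$, it is at least $-\frac12$. Hence $\operatorname{Re}(h_i+h_i^2)\ge r_i(\varepsilon_i-1)$. By (3.15),

$$\operatorname{Re}P(h)\ge1-\rho_--\rho_+>0.$$

*Case 2: $r:=r_j>\frac34$ for some $j<0$.* The moduli of the other coordinates sum to less than $1-r<\frac14$. Thus $|h_i+h_i^2|\le\frac54r_i$ for the other negative indices, and $|R|\le\frac54\rho_+$ by (3.15). The identity

$$|1+h_j+h_j^2|^2=\Big(2\operatorname{Re}h_j+\frac{1+r^2}2\Big)^2+\frac34(1-r^2)^2$$

now gives

$$|P(h)|\ge(1-r)\Big(\frac{\sqrt3}2(1+r)-\frac54\Big)>0.$$

So $\operatorname{dist}(0,\mathcal D(x_k))=1=\|e_k\|$, as required. □

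The other restrictions in Theorem 3.4 cannot be removed either. In the following examples $K=\{0\}$.

**Example 3.9** (the parameter $\eta$). For $f(z)=z^3+7z$ we have $\mathcal D(1)=\{-2,-\frac43\}$ and $\mathcal D(-1)=\{2,\frac43\}$. For $\eta\ge\frac32$, Algorithm 1 can therefore generate $1,-1,1,\dots$.

**Example 3.10** (the degree). For $f(z)=z^4-6z^2-11$ we have $f(\pm1)=-16$, $f'(\pm1)=\mp8$ and $f''(\pm1)=0$. Thus $\mathcal D(\pm1)=\{\mp2\}$, and the method cycles from $x_0=1$ for every $\eta$.

**Example 3.11** (the number of equations). On the Euclidean space $\mathbb C^2$, let $f(z,w)=(z^3+7z+w,\ z^2-1)$. Then $\mathcal D((\pm1,0))=\{(\mp2,0),(0,\mp8)\}$. For $1\le\eta<4$, the method started at $(1,0)$ must alternate between $(1,0)$ and $(-1,0)$. Both solutions $\pm(1,-8)$ are nonsingular.

**Example 3.12** (the scalar field). For $f(x)=x^3$ on $\mathbb R$, the quadratic model at $x\ne0$ has discriminant $-3x^4$. Over the reals, $\mathcal D(x)$ is thus empty at every point other than the solution.

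## 4. Conclusion

For one cubic inclusion $0\in f(x)+K$ on a complex Hilbert space, with $K\subseteq\mathbb C$ nonempty and closed, the selection rule of MSQM is by itself a globalization. The results are as follows.

- For $1<\eta\le\eta_0$, and for $\eta=1$ in finite dimension, every sequence whose first step exists converges to a solution. The geometric rate in (3.13) is independent of the dimension, the coefficients and $K$.
- The order is at least three when $\nabla f(x^*)\ne0$, and at least $3/2$ when $\nabla^2f(x^*)\ne0$.
- Convergence of every sequence fails in $\ell^1$, in degree four, and for two equations.

The best value of $\eta_0$ has not been determined, and in dimension at least two the proof gives no explicit value above $1$. For equations in one variable, Proposition 3.7 and Example 3.9 place the threshold for convergence between $6/5$ and $3/2$.
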